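# A short proof of the variance and concentration bounds for U-statistics on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Wang, Pelekis and Ramon says that a U-statistic on a network, with vertex-bounded weights of total mass $|w|$, obeys the same variance bound and Hoeffding bound as a mean of $|w|$ independent observations. We derive both bounds from one form of Jensen's inequality. The key observation is that the quadratic form which certifies the concavity of the geometric mean has, as its expectation, the difference between the two sides of the variance bound. The proof is self-contained and needs no orthogonal decomposition, entropy, truncation or limiting argument.

## 1. Introduction

Observations collected from a network are dependent because they share objects: two ratings may come from one person or concern one film. A U-statistic adds further dependence, since it uses each observation many times. Theorem 4 of (Wang et al., 2015) says that suitable weights control both effects. If the terms involving any one object have total weight at most one, then the total weight acts as a sample size, both for the variance and for the upper tail. That paper states the theorem as an analogue of results for kernels of degree one and does not write out a proof.

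The shortest proof of the tail bound that we know uses the generalized Hölder inequality of (Finner, 1992). In (Wang et al., 2017), that inequality is proved by induction on the vertices, using the concavity of the geometric mean, and is then combined with the exponential moment method of (Hoeffding, 1963); see also (Pelekis et al., 2015). In (Gavinsky et al., 2015), equally weighted indicators are treated by means of entropy.

For the variance, each approach we know requires a further argument. In (Madiman and Barron, 2007), every term is expanded in Hoeffding's orthogonal decomposition. One can instead use the decomposition of the covariance matrix in (Kela et al., 2017). One can also expand the exponential moment inequality to second order, as is done for finite populations in (Ai et al., 2026, Corollary 7), and then pass from bounded to square-integrable kernels by approximation.

We remove this further argument. The concavity of the geometric mean rests on the sign of a quadratic form $Q$. Applying Jensen's inequality to $Q$ itself, one vertex at a time, gives the variance bound immediately. The whole theorem therefore needs only the ingredients previously spent on its first half. This is the simplification we claim. Taken alone, our proof of the tail bound is a compact version of the argument in (Wang et al., 2017), and its mechanism is not new.

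Applying Jensen's inequality along a martingale, to a function that is concave only in the directions in which the martingale moves, is a classical idea (Burkholder, 1984; Aumann and Hart, 1986). Related partial concavity conditions yield Brascamp–Lieb inequalities in (Ledoux, 2014; Ivanisvili and Volberg, 2014). For quadratic functions, our Lemma 2 is a dual form of the covariance decomposition mentioned above.

Section 2 fixes the notation, and Section 3 proves the required form of Jensen's inequality. Section 4 states and proves the theorem. Section 5, which is not needed for that proof, applies the same argument to matrices. Section 6 concludes.

## 2. Preliminaries

Let $G=(V^{(1)}\cup V^{(2)},E)$ be a finite bipartite graph with edges $e_1,\dots,e_n$. Each vertex $v$ carries a random feature $Z_v$. The features are independent, and identically distributed within each part. An edge $e_i=(u,v)$ carries the observation $X_i=(Z_u,Z_v)$. The $X_i$ are called *$G$-networked random variables*.

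Put $E^0=\{(i,j): e_i\cap e_j=\emptyset\}$. Let $f$ be a measurable real kernel, not necessarily symmetric, such that $f(X_i,X_j)$ has mean $\mu$ and finite variance $\sigma^2$ for $(i,j)\in E^0$. Given nonnegative weights on $E^0$ with sum $|w|>0$, the *weighted U-statistic* is

$$U(w)=\frac1{|w|}\sum_{(i,j)\in E^0}w_{i,j}\,f(X_i,X_j).$$

To sum over unordered pairs, give one of the two orders weight zero.

We denote a pair $(i,j)\in E^0$ by a single letter $a$, and write $v\in a$ when $v\in e_i\cup e_j$. The *star* of $v$ is the set $\{a\in E^0:v\in a\}$. Set $Y_a=f(X_i,X_j)-\mu$, so that

$$\mathbb E[Y_a]=0,\qquad \mathbb E[Y_a^2]=\sigma^2,\qquad \sum_a w_aY_a=|w|\,(U(w)-\mu).\tag{1}$$

A random vector indexed by $E^0$ is *local* if, for each $a$, its coordinate $a$ is a measurable function of $(Z_v)_{v\in a}$. The vector $Y=(Y_a)$ is local.

## 3. Jensen's inequality on a network

Changing one feature moves a local vector only within one star. Jensen's inequality therefore needs concavity only within stars.

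**Definition 1 (star-concave function)** *Let $I\subseteq\mathbb R$ be a closed interval, possibly unbounded. A continuous function $F:I^{E^0}\to\mathbb R$ is* star-concave *if, for every vertex $v$, it is jointly concave in the coordinates of the star of $v$ when the other coordinates are fixed.*

**Lemma 2** *Let $F$ be star-concave, with $|F(x)|\le C(1+\|x\|^2)$ for some constant $C$. Then every square-integrable local vector $R$ with coordinates in $I$ satisfies*

$$\mathbb E[F(R)]\le F(\mathbb E[R]).$$

**Proof** Number the vertices $1,\dots,m$ and put $R^v=\mathbb E[R\mid Z_1,\dots,Z_v]$. The growth condition makes each $F(R^v)$ integrable. By independence, $R^v$ is obtained from $R$ by integrating out $Z_{v+1},\dots,Z_m$. Locality then gives $R^v_a=R^{v-1}_a$ whenever $v\notin a$.

Thus, given $Z_1,\dots,Z_{v-1}$, the vector $R^v$ has mean $R^{v-1}$, and its coordinates outside the star of $v$ are constant. The ordinary Jensen inequality yields $\mathbb E[F(R^v)]\le\mathbb E[F(R^{v-1})]$. Since $R^m=R$ and $R^0=\mathbb E[R]$, the lemma follows. ∎

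## 4. Variance and concentration: a quadratic form method

The following definition and theorem are those of (Wang et al., 2015).

**Definition 3** *A nonnegative weight function $w$ on $E^0$ is* vertex-bounded *if $\sum_{a\ni v}w_a\le1$ for every vertex $v$.*

**Theorem 4** *Let $X_1,\dots,X_n$ be $G$-networked random variables and let $w$ be vertex-bounded.*

- *If $|f-\mu|\le M$, where $M>0$, then for every $t>0$,*
$$\Pr[U(w)-\mu\ge t]\le\exp\left(-\frac{|w|t^2}{2M^2}\right).\tag{2}$$
- *Whether or not $f$ is bounded,*
$$\mathbb E[U(w)^2]-\mu^2\le\frac{\sigma^2}{|w|}.\tag{3}$$

**Proof** Consider the functions

$$Q(x)=\Big(\sum_a w_ax_a\Big)^2-\sum_a w_ax_a^2,\qquad P(x)=\prod_a x_a^{w_a},$$

where $P$ is defined for positive coordinates. Their second derivatives in a direction $h$ are

$$\partial_h^2Q(x)=2Q(h),\qquad \partial_h^2P(x)=P(x)\,Q(h/x),\tag{4}$$

with $h/x=(h_a/x_a)_a$. The second identity comes from differentiating $\partial_hP(x)=P(x)\sum_a w_ah_a/x_a$.

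If $h$ is supported on the star of $v$, then the Cauchy–Schwarz inequality gives

$$\Big(\sum_a w_ah_a\Big)^2\le\Big(\sum_{a\ni v}w_a\Big)\sum_a w_ah_a^2\le\sum_a w_ah_a^2,$$

that is, $Q(h)\le0$. Since $h/x$ has the same support as $h$, Eq. (4) shows that both $Q$ and $P$ are star-concave.

*Variance.* By Eq. (1) and Lemma 2 with $I=\mathbb R$,

$$|w|^2\operatorname{var}(U(w))-|w|\sigma^2=\mathbb E[Q(Y)]\le Q(0)=0.$$

This is (3).

*Concentration.* Dividing $f$ and $t$ by $M$, we may assume $M=1$. On $[-1,1]$, the convex function $y\mapsto e^{ty}$ lies below its chord, so

$$e^{tY_a}\le L_a:=\cosh t+Y_a\sinh t.\tag{5}$$

The vector $L$ is local, and its coordinates lie in $I=[e^{-t},e^t]$ and have mean $\cosh t$. Markov's inequality, Eq. (5) and Lemma 2 give

$$e^{|w|t^2}\Pr[U(w)-\mu\ge t]\le\mathbb E\big[e^{t\sum_a w_aY_a}\big]\le\mathbb E[P(L)]\le(\cosh t)^{|w|}\le e^{|w|t^2/2}.$$

The last step compares power series, using $(2k)!\ge2^kk!$. This is (2). ∎

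The computation of $\partial_h^2P$ is the usual test for concavity of a geometric mean (see (Boyd and Vandenberghe, 2004, Section 3.1.5)), and the chord estimate (5) is from (Hoeffding, 1963). The next example shows why the ordinary Jensen inequality cannot be applied to $Q$ directly.

**Example 1** *Let $G$ consist of three disjoint edges, and give weight $1/2$ to each of the pairs $(1,2)$, $(1,3)$, $(2,3)$ and zero to the rest. In these three coordinates,*

$$Q(x)=\tfrac14(x_1+x_2+x_3)^2-\tfrac12(x_1^2+x_2^2+x_3^2).$$

*This form is not concave, since $Q(1,1,1)=3/4>0$. However, each star contains only two of the three pairs, and $Q(h_1,h_2,0)=-\tfrac14(h_1-h_2)^2\le0$.* □

## 5. Matrix-valued kernels: a trace method

Unlike Finner's inequality, Lemma 2 does not require a product of scalar factors. Its proof is also unchanged if $I$ is a closed convex set of symmetric matrices. We can therefore combine it with Lieb's concavity theorem, following the treatment of independent sums in (Tropp, 2012).

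We use the following form of that theorem (Lieb, 1973, Corollary 6.1). If $H$ is symmetric and $p_1,\dots,p_k>0$ have sum at most one, then $\operatorname{tr}\exp(H+\sum_j p_j\log A_j)$ is jointly concave in the positive definite matrices $A_1,\dots,A_k$.

**Theorem 5** *Let $f$ take values in the real symmetric $r\times r$ matrices, with $\|f-\mu\|\le M$ in operator norm, where $M>0$. If $w$ is vertex-bounded, then for every $t>0$,*

$$\Pr[\lambda_{\max}(U(w)-\mu)\ge t]\le r\exp\left(-\frac{|w|t^2}{2M^2}\right).$$

**Proof** Assume $M=1$, and let $I$ be the set of symmetric matrices with spectrum in $[e^{-t},e^t]$. By Lieb's theorem, $F(x)=\operatorname{tr}\exp(\sum_a w_a\log x_a)$ is star-concave on the compact set $I^{E^0}$.

Put $L_a=(\cosh t)\,\mathrm{Id}+(\sinh t)\,Y_a$. Applying (5) to each eigenvalue of $Y_a$ shows that $\log L_a-tY_a$ is positive semidefinite. On the event in question, $\sum_a w_a\log L_a$ therefore has an eigenvalue of at least $|w|t^2$, so $F(L)\ge e^{|w|t^2}$. Lemma 2 gives

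$$\mathbb E[F(L)]\le r(\cosh t)^{|w|}\le re^{|w|t^2/2},$$

and Markov's inequality finishes the proof. ∎

## 6. Conclusion

Both parts of Theorem 4 follow from Jensen's inequality, applied one vertex at a time. The hypothesis on the weights is used once, to show that $Q\le0$ on vectors supported on a star.

The proof never uses that $G$ is bipartite, that each term involves four vertices, or that the terms share a kernel. It needs only independent features, locality and Eq. (1). It therefore also establishes the extension of Theorem 4 to $k$-partite hypergraphs and kernels of any degree, which was announced in (Wang et al., 2015).

## References

Jianhang Ai, Yiming Chen, Ondřej Kuželka, and Yuyi Wang. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551, 2026.

Robert J. Aumann and Sergiu Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54:159–180, 1986.

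Stephen Boyd and Lieven Vandenberghe. *Convex Optimization.* Cambridge University Press, 2004.

Donald L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *The Annals of Probability*, 12(3):647–702, 1984.

Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20(4):1893–1901, 1992.

Dmitry Gavinsky, Shachar Lovett, Michael Saks, and Srikanth Srinivasan. A tail bound for read-k families of functions. *Random Structures & Algorithms*, 47:99–108, 2015.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Paata Ivanisvili and Alexander Volberg. Hessian of Bellman functions and uniqueness of Brascamp–Lieb inequality. arXiv:1411.5349, 2014.

Aditya Kela, Kai von Prillwitz, Johan Åberg, Rafael Chaves, and David Gross. Semidefinite tests for latent causal structures. arXiv:1701.00652, 2017.

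Michel Ledoux. Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116. Springer, 2014.

Elliott H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11:267–288, 1973.

Mokshay Madiman and Andrew Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7):2317–2329, 2007.

Christos Pelekis, Jan Ramon, and Yuyi Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

Yuyi Wang, Christos Pelekis, and Jan Ramon. U-statistics on network-structured data with kernels of degree larger than one. In *Proceedings of the Workshop on Statistically Sound Data Mining at ECML/PKDD*, PMLR 47, 2015.

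Yuyi Wang, Zheng-Chu Guo, and Jan Ramon. Learning from networked examples. *Proceedings of Machine Learning Research*, 76:641–666, 2017. arXiv:1405.2600.
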